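# ESTIMATED VARIANCE WEIGHTS IN NONPARAMETRIC BINOMIAL REGRESSION OVER AN ARBITRARY CLASS OF CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inverse-variance weighting in binomial regression requires variances that depend on the unknown curve. We ask how much is lost by estimating them. The benchmark is the least value of maximal squared bias plus variance among affine estimators that know the variances. For any given class of curves, finite design and finite-dimensional target, we construct an estimator whose mean squared error (MSE) at every curve is at most $1+6\varepsilon$ times this benchmark, evaluated at inflated variances. The inflation consists of a term measuring how well the curve itself can be estimated, and a floor. The floor is doubly exponentially small in the least number of subjects per dose. It is exponentially small in the total sample size if doses are assigned at random with known probabilities. No dimension, entropy or logarithmic factor appears, and probabilities may equal 0 or 1.

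For real targets we also give confidence intervals with guaranteed finite-sample coverage. For linear functionals on symmetric convex classes, the MSE and the length are optimal up to constants at curves well inside the class whose variances exceed both the floor and the ideal estimation errors. A cruder inequality holds with two subjects per dose. With one subject at each fixed dose, there are classes on which no estimator satisfies it.

KEYWORDS: Binomial regression, MSE, Oracle inequality, Replication, Weighting

## 1 Introduction

In a quantal bioassay, subjects are exposed at doses $x_1,\dots,x_K$, and a subject at $x_i$ responds with probability $p_i=p(x_i)$. The proportion $\bar Y_i$ observed among $N_i$ subjects has variance $v_i/N_i$, where $v_i=p_i(1-p_i)$. When the curve $p$ approaches 0 or 1, these variances can differ by many orders of magnitude.

Okumura and Naito (2004) therefore inserted the weights $N_i/v_i$ into the Nadaraya–Watson estimator and called the result the *ideal* estimator. They studied practicable versions in which $v_i$ is estimated from $\bar Y_i$ alone, by expansions at a fixed curve as the $N_i$ grow. They also singled out estimation near 0 or 1 as the important case. Behind their work lies a general question. Can the ideal weights be learned in finite samples, whatever kind of smoothing is appropriate, and how many subjects per dose does this take?

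For Gaussian errors with known variances, Donoho (1994) determined the optimal affine estimators of linear functionals over convex classes. Armstrong and Kolesár (2018) developed the corresponding inference, with an asymptotic justification when the variances are estimated. The results of Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Ishihara et al. (2025) cover non-Gaussian observations, but concern the worst case over the class. Bounds that improve where the curve is small were obtained by Patschkowski and Rohde (2016) for Hölder densities of smoothness at most two, and by Ray and Schmidt-Hieber (2016) for flat Hölder functions in a white noise model. For linear models, the classical theory of estimated weights is asymptotic [Fuller and Rao (1978), Carroll (1982), Carroll and Cline (1988)]. Baby et al. (2023) gave finite-sample bounds, up to logarithms, for a Gaussian design with a rank-one variance function.

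This paper gives one inequality that holds for every class of curves and every design. We borrow two devices. One is to alternate between fitting and weighting on fresh data, as in Baby et al. (2023). The other is to enlarge an estimated variance by a measure of its uncertainty, as in Maurer and Pontil (2009) and Zhou and Gu (2022). The usual analysis of such schemes requires all estimated weights to be accurate simultaneously, which costs a factor depending on the size of the problem. We show instead that the errors in the weights, however dependent, are harmless in expectation (Lemma 4).

Section 2 defines the benchmark and the estimator, and Section 3 gives the upper bounds. Section 4 compares them with what any estimator can achieve, and shows that some replication or randomization is necessary. Sections 5 and 6 discuss the results. All proofs are in the Appendix.

## 2 Weighted estimators

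Let $\mathcal F$ be a given class of real functions on a set containing the doses. The true curve belongs to
$$\mathcal P=\{p\in\mathcal F: 0\le p(x_i)\le1,\ i=1,\dots,K\}.$$
We suppose that no $f(x_i)$ is constant over $\mathcal F$, since such a dose carries no information. Subjects are independent, and are allocated in one of two ways.

**Assumption 1** *There are $N_i\ge1$ subjects at $x_i$. We write $N_*=\min_iN_i$.*

**Assumption 2** *Each of $n$ subjects independently receives $x_i$ with known probability $\mu_i>0$. We write $N_i=n\mu_i$, which may be far smaller than one.*

The target is $L(p)$ for a map $L:\mathcal F\to\mathbb R^D$, and $\mathrm{MSE}_p[\hat L]=E_p|\hat L-L(p)|^2$. Examples are a value, a derivative or an integral of $p$, and the vector $(p_1,\dots,p_K)$. For coefficients $a=(a_1,\dots,a_K)$ with $a_i\in\mathbb R^D$, put
$$B_L(a)=\min_b\ \sup_{f\in\mathcal F}\Big|b+\sum_ia_if(x_i)-L(f)\Big|,$$
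and let $b_L(a)$ attain the minimum. We assume that $B_L(a)<\infty$ for some $a$. The function $B_L$ is convex, and it is finite exactly on an affine subspace, so it is closed. For a vector $u$ of nonnegative working variances, define
$$R_L(u)=\inf_a\Big\{B_L(a)^2+\sum_i\frac{|a_i|^2u_i}{N_i}\Big\}. \tag{2.1}$$
For $L(f)=f(x_i)$ we write $B_i$, $b_i$ and $R_i$.

Thus $R_L(v)$ is the least value of maximal squared bias plus variance among the estimators $b+\sum a_i\bar Y_i$, when $v$ is known. For $L(f)=f(x)$, the ideal kernel estimator is a competitor in (2.1), for every kernel and bandwidth.

A variance cannot be expected to be useful beyond the accuracy with which it can be estimated. Given $\kappa,\delta>0$, we therefore define the *inflated variances* $u=u(p)$ as the least positive solution of
$$u_i=\max(v_i,\delta)+\kappa\,\frac{R_i(u)}{u_i},\qquad i=1,\dots,K. \tag{2.2}$$
This solution exists by Lemma 1. It appears only in the bounds, and the estimator does not use it.

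The estimator is built from a pair $(q,\hat u)$ of fitted probabilities and working variances. The initial pair is $q_i=1/2$, $\hat u_i=1/4$. A *step with fraction* $\tau\in(0,1]$ updates the pair from a block of fresh subjects. Under Assumption 1 the block has $n_j\ge\tau N_j$ subjects at $x_j$. Under Assumption 2 it has a Poisson number of subjects with mean $\tau n$, and we put $n_j=\tau N_j$.

For each $i$, let $a_{i\cdot}=(a_{i1},\dots,a_{iK})$ minimize
$$\Psi_i(a)+\sum_j\frac{a_j^2\hat u_j}{N_j},\qquad \Psi_i(a)=B_i(a)^2+\frac{16}{\tau}\max_j\Big(\frac{a_j}{N_j}\Big)^2. \tag{2.3}$$
Put $\beta_i=B_i(a_{i\cdot})$ and $M_i=\max_j|a_{ij}|/n_j$. For a subject $\ell$ of the block, with dose $x_j$ and response $Y_\ell$, put $\xi_{i\ell}=a_{ij}(Y_\ell-q_j)/n_j$. Compute
$$\hat p_i=b_i(a_{i\cdot})+\sum_ja_{ij}q_j+\sum_\ell\xi_{i\ell},\qquad V_i=\beta_i^2+16M_i^2+\sum_\ell\xi_{i\ell}^2 .$$
The updated pair is
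$$q_i'=\min\{1,\max(0,\hat p_i)\},\qquad \hat u_i'=\beta_i+\big\{q_i'^2(1-q_i')^2+16V_i\big\}^{1/2}. \tag{2.4}$$
Here $V_i>0$, because $f(x_i)$ is not constant over $\mathcal F$.

Fix $0<\varepsilon\le1/2$ and put $\kappa=500/\varepsilon^2$. The *pilot* consists of steps $k=1,\dots,m$ with fractions $\tau_k=\varepsilon2^{k-m}/6$, arranged as follows.

- Under Assumption 1, let $m=\lfloor\varepsilon N_*/2\rfloor$ and $\delta=2^{-2^m}$. Step $k$ uses $n_j=\lceil 2^{k-m-2}\lfloor\varepsilon N_j\rfloor\rceil$ subjects at $x_j$. If $m\ge1$, then $\lfloor\varepsilon N_j\rfloor\ge\max(2m,2\varepsilon N_j/3)$. Hence $n_j\ge\tau_kN_j$, and at most $\lfloor\varepsilon N_j\rfloor$ subjects are used at $x_j$.
- Under Assumption 2, let $\delta=\varepsilon^{-1}e^{-\varepsilon n/3}$, and let $m\ge0$ be the least integer with $2^{-2^m}\le\delta$. The block sizes are drawn independently. If their sum exceeds $\varepsilon n$, the pilot returns the initial pair.

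The *final block* consists of the last $N_j-\lfloor\varepsilon N_j\rfloor$ subjects at each $x_j$ under Assumption 1, and of the last $n-\lfloor\varepsilon n\rfloor$ subjects under Assumption 2. Let $n_j\ge(1-\varepsilon)N_j$ now denote its expected number of subjects at $x_j$. With $(q,\hat u)$ from the pilot, let $\hat a$ attain $R_L(\hat u)$. The proposed estimator is
$$\hat L=b_L(\hat a)+\sum_j\hat a_jq_j+\sum_\ell\xi_\ell,\qquad \xi_\ell=\frac{\hat a_j(Y_\ell-q_j)}{n_j}, \tag{2.5}$$
where $\ell$ runs over the final block and $x_j$ is the dose of subject $\ell$. All the minimizations are convex, and one pilot serves every target.

## 3 Theoretical performances

### 3.1 Mean squared error

The following is the main result.

**Theorem 3.1** *Under Assumption 1 or 2, for every class $\mathcal F$, every target $L$ and every $p\in\mathcal P$,*
$$\mathrm{MSE}_p[\hat L]\le(1+6\varepsilon)\,R_L(u),$$
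*where $u$ is given by (2.2) with $\kappa=500/\varepsilon^2$ and with $\delta$ as in Section 2.*

Nothing is assumed about the number of doses, the complexity of $\mathcal F$, or the ratio of the largest variance to the smallest. The inflation can be expressed through the ideal estimator alone. When all $v_i>0$, put
$$\eta=\max_i\frac{\sqrt{R_i(v)}}{v_i}.$$
This is the largest ratio of the ideal error at a dose to the variance there.

**Corollary 3.2** *Under Assumption 1 or 2, if $v_*=\min_iv_i\ge\delta$, then*
$$\mathrm{MSE}_p[\hat L]\le(1+6\varepsilon)(1+\kappa\eta^2)R_L(v).$$

Consider any sequence of problems in which $\eta\to0$. Suppose that $N_*/\log\log(1/v_*)\to\infty$ under Assumption 1, or that $n/\log(1/v_*)\to\infty$ under Assumption 2. Then, for fixed $\varepsilon$, the MSE is at most $(1+6\varepsilon+o(1))R_L(v)$ for all targets. In words, if the ideal estimator could estimate its own weights with small relative error, then the weights need not be known. The convergence of $\eta$ may be arbitrarily slow.

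A cruder bound needs only two subjects per dose. Let $\mathbf 1=(1,\dots,1)$ and $s_i=\sqrt{R_i(\mathbf 1)}$. This is the error bound of the best unweighted estimator of $p_i$.

**Theorem 3.3** *Suppose that Assumption 1 holds with $N_*\ge2$. Let the pilot be a single step with $\tau=1/3$ on $\lfloor N_j/2\rfloor$ subjects at each $x_j$, and use the other subjects in (2.5). Then, for every $\mathcal F$, $L$ and $p\in\mathcal P$,*
$$\mathrm{MSE}_p[\hat L]\le2R_L(v+64s).$$

### 3.2 Confidence intervals

Let $L$ be real-valued, $0<\alpha<1$, $t=\log(3/\alpha)$ and $\varepsilon=1/2$. In (2.5), now let $\hat a$ minimize
$$B_L(a)^2+t\max_j(a_j/N_j)^2+\sum_ja_j^2\hat u_j/N_j .$$
Let $\hat I$ be the closed interval with centre $\hat L$ and half-length
$$H=B_L(\hat a)+\Big(2t\sum_\ell\xi_\ell^2\Big)^{1/2}+3t\max_j\frac{|\hat a_j|}{n_j}.$$

**Theorem 3.4** *Under Assumption 1 or 2, for every $\mathcal F$, real-valued $L$ and $p\in\mathcal P$, with $u$ as in Theorem 3.1,*
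$$\Pr{}_p\{L(p)\in\hat I\}\ge1-\alpha,\qquad E_p|\hat I|\le20\big\{t(1+t/2000)R_L(u)\big\}^{1/2}.$$

## 4 Comparisons with arbitrary estimators

### 4.1 Optimality at a given curve

The benchmark (2.1) involves affine estimators only. In the following situation it also bounds all other procedures from below.

**Theorem 4.1** *Suppose that Assumption 1 or 2 holds, that $\mathcal F$ is convex with $\mathcal F=-\mathcal F$, and that $L$ is real and linear. Let $p\in\mathcal P$ satisfy $2p\in\mathcal F$, $v_*>0$ and $\eta\le1$.*

*(i) There is $p'\in\mathcal P$ with $|p_i'-p_i|\le v_i$ for all $i$, such that every estimator has MSE at least $R_L(v)/25$ at $p$ or at $p'$.*

*(ii) Every confidence interval with coverage at least $0.9$ on $\mathcal P$ has expected length at least $\sqrt{R_L(v)}/4$ at $p$.*

Suppose also that $v_*\ge\delta$, with $\varepsilon=1/2$. By Lemma 1, the inflated variances at both $p$ and $p'$ are then at most $(2+\kappa)v$. Hence Theorems 3.1 and 3.4 match these lower bounds up to constants, for any fixed $\alpha\le0.1$.

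### 4.2 One subject per dose

Under Assumption 1 with $N_*=1$, we have $\delta=1/2$, and Theorem 3.1 gives no gain over unweighted estimation. This cannot be avoided. Even the cruder inequality of Theorem 3.3 fails, whatever constants are allowed.

**Theorem 4.2** *For every $C\ge1$ there are a linear space $\mathcal F$, a real linear target $L$ and doses $x_1,\dots,x_K$ with the following properties.*

*(i) Under Assumption 1 with all $N_i=1$, no estimator satisfies $\mathrm{MSE}_p\le C\,R_L(v+Cs)$ for all $p\in\mathcal P$.*

*(ii) Under Assumption 2 with $n=K$ and $\mu_i=1/K$, the estimator (2.5) with $\varepsilon=1/2$ satisfies $\mathrm{MSE}_p\le4R_L(v+2002s)$ for all $p\in\mathcal P$.*

Thus two is the exact number of subjects per dose needed for an inequality of the form in Theorem 3.3 to hold on all classes. Moreover, the two allocations in Theorem 4.2 have the same expected number of subjects at every dose. Random allocation can therefore improve on the balanced one by an arbitrarily large factor.

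## 5 Considerations

We first describe the inflation. By Lemma 1, $u_i\le\max(v_i,\delta)+\kappa/N_i$. A correction of order $1/N_i$ is what Berkson's (1955) rule, used by Okumura and Naito (2004), makes at an isolated dose. The inflation in (2.2) is much smaller when doses share information. If $\mathcal F$ is a linear space, then $R_i(u)/u_i=h_i/N_i$, where $h_i$ is the leverage of dose $i$ under the weights $N_i/u_i$. Equation (2.2) then resembles the leverage adjustment of Firth (1993) and the equation for Lewis weights [Cohen and Peng (2015)].

For a nonparametric example, take the 1-Lipschitz functions on $[0,1]$, with equispaced doses and $N_i=n/K$ under Assumption 1. Put $y_i=v_i+\delta+n^{-1/2}$. Averaging over a window of width $(y_i/n)^{1/3}$ shows that $R_i(y)=O\{(y_i/n)^{2/3}\}=O(y_i^2)$. By Lemma 1, $u$ is at most a constant multiple of $y$. For fixed $\varepsilon$, the MSE at $x_i$ is therefore of order at most $\{(v_i+\delta)/n\}^{2/3}+n^{-1}$. Apart from $\delta$, this is the local rate found for densities by Patschkowski and Rohde (2016).

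The last term of (2.2) cannot be dropped. Take two doses with $n$ subjects each, the class defined by $f(x_1)+f(x_2)=1/(4n)$, and $L(f)=f(x_1)$. At the two extreme members of $\mathcal P$, one variance vanishes, so $R_L(u)\le(\delta+\kappa/n)/n$. The two laws are within total variation distance $1/2$, so every estimator has MSE at least $1/(128n^2)$ at one of them. A bound $\mathrm{MSE}_p\le CR_L(u)$ thus requires $C(\kappa+n\delta)\ge1/128$.

## 6 Concluding remarks

Over any given class of curves, the ideal weights can be replaced by estimated ones at the price of the inflation (2.2). The floor in that equation is negligible under modest replication or under randomization.

The results have limits. The class must be known, and the bias in the benchmark is the maximal bias over it. The numerical constants were chosen to shorten the proofs and are too large to guide practice. Optimality is proved only in the situation of Theorem 4.1. Finally, we do not know whether the floor $\delta$ can be removed under Assumption 1 with a bounded number of subjects per dose.

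## Appendix

We prove the theorems first. The lemmas they use are stated and proved afterwards. For a pair $(q,\hat u)$, write
$$e_j=v_j+(p_j-q_j)^2,$$
which is the mean of $(Y-q_j)^2$ for a fresh response $Y$ at $x_j$. A *penalty* is a closed convex function $\Psi$ of $a$, with values in $[0,\infty]$ and not identically infinite. Given a penalty, $\hat a$ denotes the unique minimizer of $\Psi(a)+\sum|a_j|^2\hat u_j/N_j$. We call a random pair *reliable* if, for every nonrandom penalty $\Psi$ and every nonrandom $a$,
$$E\Big[\Psi(\hat a)+\sum_j\frac{|\hat a_j|^2e_j}{N_j}\Big]\le\Psi(a)+\sum_j\frac{|a_j|^2E\hat u_j}{N_j}. \tag{A.1}$$
The initial pair is reliable, because $e_j=1/4=\hat u_j$.

**Proof of Theorem 3.1 and Corollary 3.2.** Given the pilot, $\hat L$ has mean $b_L(\hat a)+\sum\hat a_jp_j$. Its total variance is at most $E\sum|\xi_\ell|^2=\sum|\hat a_j|^2e_j/n_j$. Hence
$$\mathrm{MSE}_p[\hat L]\le\frac1{1-\varepsilon}E\Big[B_L(\hat a)^2+\sum_j\frac{|\hat a_j|^2e_j}{N_j}\Big]. \tag{A.2}$$
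By Lemma 5 with $\Psi=B_L^2$, this is at most $(1+2\varepsilon)(1-\varepsilon)^{-1}R_L(u)\le(1+6\varepsilon)R_L(u)$.

For the corollary, put $\gamma=1+\kappa\eta^2$. Since $R_i(\gamma v)\le\gamma\eta^2v_i^2$, Lemma 1 gives $u\le\gamma v$. Thus $R_L(u)\le\gamma R_L(v)$. ∎

**Proof of Theorem 3.3.** Let $a$ attain $R_i(\mathbf 1)$. Since $s_j\le1$, Lemma 2 gives $|a_j|/N_j\le s_i$. For the initial pair, the quantity $J$ of Lemma 4(ii) is therefore at most $49s_i^2$. It follows that
$$E\hat u_i'\le14s_i+(v_i^2+2499s_i^2)^{1/2}\le v_i+64s_i .$$
The updated pair is reliable by Lemma 4(i), and (A.2) holds with the factor 2. Now apply (A.1). ∎

**Proof of Theorem 3.4.** Condition on the pilot. Put $M=\max_j|\hat a_j|/n_j$, $S=\sum\xi_\ell^2$ and $\sigma^2=ES$. The $\xi_\ell$ are independent and bounded by $M$. By Bernstein's inequality [Boucheron et al. (2013), Section 2.8],
$$\Big|\sum_\ell(\xi_\ell-E\xi_\ell)\Big|\le\sqrt{2t}\,\sigma+2Mt/3$$
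with probability at least $1-2e^{-t}$.

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $Ee^{-\lambda S}\le\exp(-\lambda\sigma^2+\lambda^2M^2\sigma^2/2)$ for $\lambda\ge0$. Hence $S\ge\sigma^2-\sqrt{2t}M\sigma$ with probability at least $1-e^{-t}$, and on this event $\sigma\le\sqrt S+\sqrt{2t}M$. The conditional bias is at most $B_L(\hat a)$, so the coverage is at least $1-3e^{-t}=1-\alpha$.

As $t>1$, the Cauchy–Schwarz inequality gives $H^2\le12t\{B_L(\hat a)^2+S+tM^2\}$. Let $a$ attain $R_L(u)$. By Lemmas 1 and 2, $\max_j(a_j/N_j)^2\le R_L(u)/\kappa$. Since $n_j\ge N_j/2$, Lemma 5 with $\Psi(a)=B_L(a)^2+t\max_j(a_j/N_j)^2$ yields
$$EH^2\le12t\cdot4\cdot2\,(1+t/\kappa)R_L(u).$$
Here $\kappa=2000$ and $2\sqrt{96}<20$. ∎

**Proof of Theorem 4.1.** The first part is the duality argument of Donoho (1994). Put $\|y\|^2=\sum N_iy_i^2/v_i$, and evaluate functions at the doses when applying this norm. The function
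$$\varphi(y)=\sup\{L(f):f\in\mathcal F,\ \|f-y\|\le1\}$$
is concave and finite near 0, so it has a supergradient $a$ at 0. For $f\in\mathcal F$ and $\|y\|\le1$,
$$L(f)\le\varphi(0)+\sum_ia_i\{f(x_i)+y_i\}.$$
Optimizing over $y$ and $f$ and using symmetry, we get $B_L(a)+(\sum a_i^2v_i/N_i)^{1/2}\le\varphi(0)$. Hence there is $g\in\mathcal F$ with $\|g\|\le1$ and $L(g)\ge0.99\sqrt{R_L(v)}$.

For any $a$, symmetry also gives $|g(x_i)|\le B_i(a)+(\sum a_j^2v_j/N_j)^{1/2}$. Therefore $|g(x_i)|\le\sqrt{2R_i(v)}\le\sqrt2\,v_i$. Thus $p'=(2p+g)/2$ belongs to $\mathcal P$ and satisfies $|p_i'-p_i|\le v_i$.

Under either assumption, the chi-square divergence of the law under $p'$ from the law under $p$ is at most $\exp(\|g\|^2/4)-1$. Their total variation distance is therefore less than $0.27$. Put $\Delta=L(g)/2$. The average of the two MSEs is at least $0.73\Delta^2/4\ge R_L(v)/25$, which proves (i). An interval as in (ii) contains both $L(p)$ and $L(p')$ with probability at least $1-0.2-0.27$ under $p$. Its expected length is thus at least $0.53\Delta\ge\sqrt{R_L(v)}/4$. ∎

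**Proof of Theorem 4.2.** A *unit* consists of $G$ groups. Group $g$ has $G$ auxiliary doses with free probabilities $\pi_{g1},\dots,\pi_{gG}$, whose average is $\bar\pi_g$. It also has one principal dose with probability $\rho_g=\bar\pi_g+\theta$. The parameter of a unit is $\zeta=(\pi,\theta)$, and $P_\zeta$ is the law of its responses. The class $\mathcal F$ consists of $T$ units with separate parameters, and $L$ is the average of their $\theta$'s.

*The benchmark.* Each $s_i$ is positive and does not depend on $T$. Write $r(\zeta)$ for $R_\theta(v+Cs)$ in one unit. Then $R_L(v+Cs)\le T^{-2}\sum r(\zeta)$, the sum being over units.

In each group, the principal response minus the mean auxiliary response is unbiased for $\theta$. Averaging these differences over all groups gives $s_i\le3G^{-1/2}$ at principal doses. Since all $s_i\le1$, it also gives $r\le4C/G$.

Let $\Pi_0$ be the prior with $\theta=0$ under which, independently for each group, all $\pi_{gj}$ equal 0 or all equal $1/2$, with equal probability. If at least $G/4$ groups are of the first kind, averaging over them gives $r\le20CG^{-3/2}$. This fails with probability at most $e^{-G/8}$. We may thus fix $G$ so large that
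$$2C\int r\,d\Pi_0<\frac1{8G}. \tag{A.3}$$

*Unbiased estimators in one unit.* Let $S$ be any statistic that is unbiased for $\theta$. Its mean $F$ is a polynomial of degree at most one in each $\pi_{gj}$ and each $\rho_g$. Moreover $F=\theta$ identically on the linear space $\{\rho_g=\bar\pi_g+\theta\text{ for all }g\}$. Let $\lambda_g=\partial F/\partial\rho_g$, evaluated on this space at $\theta=0$. Differentiating in $\theta$ gives $\sum_g\lambda_g=1$.

Fix the other groups and set $\theta=0$. Then $F=A+\lambda_g\rho_g$, where $A$ and $\lambda_g$ have degree at most one in each $\pi_{gj}$, and $A+\lambda_g\bar\pi_g\equiv0$. The coefficient of $\pi_{gj}^2$ in this identity must vanish. Hence $\lambda_g$ does not depend on the probabilities in group $g$.

By Bessel's inequality, $\mathrm{Var}_\zeta S\ge\sum_g\lambda_g^2\rho_g(1-\rho_g)$. Under $\Pi_0$ the two factors $\lambda_g^2$ and $\rho_g(1-\rho_g)$ are independent, so
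$$\int\mathrm{Var}_\zeta S\,d\Pi_0\ge\frac18\int\sum_g\lambda_g^2\,d\Pi_0\ge\frac1{8G}. \tag{A.4}$$

*Arbitrary estimators in many units.* Choose a finite set $Z$ of parameters that contains the support of $\Pi_0$ and whose laws linearly span all the laws $P_\zeta$. Let $\Pi$ be the mixture of $\Pi_0$, with weight $1-\omega$, and the uniform law on $Z$, with weight $\omega>0$. Put $P=\int P_\zeta\,d\Pi$. Let $S$ minimize the variance under $P$ among unbiased estimators of $\theta$, and let $\psi$ and $\sigma^2$ be its mean and variance under $P$. By (A.4), $\sigma^2\ge(1-\omega)/(8G)$.

By minimality, $S-\psi$ is orthogonal in $L^2(P)$ to every statistic with mean zero under all $P_\zeta$. Therefore $(S-\psi)P=\sum_{\zeta\in Z}c_\zeta P_\zeta$ for some $c$ with $\sum c_\zeta=0$. For small $|h|$, $\Pi_h=\Pi+hc$ is a probability on $Z$.

Draw the parameters of the $T$ units independently from $\Pi_h$. The units are then independent with law $\{1+h(S-\psi)\}P$. This is a regular family with information $\sigma^2$ at $h=0$, and $\psi_h=\int\theta\,d\Pi_h=\psi+h\sigma^2$. By the van Trees inequality [Gill and Levit (1995)], for every small $h_0>0$,
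$$\liminf_{T\to\infty}\ \inf_{\tilde L}\ \sup_{|h|\le h_0}T\,E_h(\tilde L-\psi_h)^2\ge\sigma^2 .$$
On the other hand, an estimator satisfying the inequality in (i) would have
$$T\,E_h(\tilde L-\psi_h)^2\le2C\int r\,d\Pi_h+2\int\theta^2\,d\Pi_h .$$
As $h_0$ and $\omega$ tend to zero, the right side tends to $2C\int r\,d\Pi_0$. This contradicts (A.3), so (i) holds for all large $T$.

For (ii), take $T$ also so large that $\delta=2e^{-n/6}\le\min_is_i$. Here $\kappa=2000$, and Lemma 1 gives $u_i\le1+\kappa$. Hence
$$u_i\le v_i+\delta+\sqrt{\kappa R_i(u)}\le v_i+2002s_i,$$
and Theorem 3.1 applies. ∎

**Lemma 1** *Equation (2.2) has a least positive solution $u$. It satisfies $u\le\tilde u$ whenever $\tilde u>0$ and $\tilde u_i\ge\max(v_i,\delta)+\kappa R_i(\tilde u)/\tilde u_i$ for all $i$. Moreover,*
$$u_i^2\ge v_i^2+\kappa R_i(u),\qquad u_i\le\max(v_i,\delta)+\min\big\{\kappa/N_i,\ \sqrt{\kappa R_i(u)}\big\}.$$

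**Proof of Lemma 1.** Each $R_L$ is nondecreasing and satisfies $R_L(\gamma u)\le\gamma R_L(u)$ for $\gamma\ge1$. It is therefore continuous on positive vectors. With $\bar v_i=\max(v_i,\delta)$, equation (2.2) reads $u=\Phi(u)$, where
$$\Phi_i(u)=\tfrac12\big[\bar v_i+\{\bar v_i^2+4\kappa R_i(u)\}^{1/2}\big].$$
The condition on $\tilde u$ reads $\tilde u\ge\Phi(\tilde u)$. Since $R_i(u)\le u_i/N_i$, it holds for $\tilde u_i=\bar v_i+\kappa/N_i$. The iterates of $\Phi$ from $\bar v$ increase and stay below every such $\tilde u$. Their limit is the least solution. The remaining inequalities follow from $u_i^2=\bar v_iu_i+\kappa R_i(u)$. ∎

**Lemma 2** *Let $L$ be real-valued, let $u>0$, and let $a$ attain $R_L(u)$. Then $|a_j|u_j/N_j\le\{R_j(u)R_L(u)\}^{1/2}$ for all $j$.*

**Proof of Lemma 2.** We may assume $R=R_L(u)>0$. Let $a^j$ attain $R_j(u)$. Form $a'$ by subtracting $h$ from $a_j$ and then adding the vector $ha^j$. Then $B_L(a')\le B_L(a)+|h|B_j(a^j)$. By optimality and the triangle inequality,
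$$\sqrt R\le\big(R-2ha_ju_j/N_j+h^2u_j/N_j\big)^{1/2}+|h|\sqrt{R_j(u)} .$$
Let $h\to0$ with the sign of $a_j$. ∎

**Lemma 3** *Let $\Psi$ be a penalty and let $w,w'>0$. Let $z$ minimize $\Psi(z)+\sum w_i|z_i|^2$, let $z'$ minimize $\Psi(z)+\sum w_i'|z_i|^2$, and put $d=z'-z$. Then*
$$\sum_iw_i'|d_i|^2\le\sum_i\frac{(w_i-w_i')^2|z_i|^2}{w_i'} .$$

**Proof of Lemma 3.** Adding the strong convexity inequalities at the two minimizers gives
$$\sum(w_i+w_i')|d_i|^2\le\sum(w_i-w_i')(|z_i'|^2-|z_i|^2).$$
This is equivalent to $\sum w_i'|d_i|^2\le\sum(w_i-w_i')\,z_i^Td_i$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma 4** *Consider a step with fraction $\tau$.*

*(i) The output $(q',\hat u')$ is reliable, whatever the input.*

*(ii) Suppose that the input is reliable. For any nonrandom $a$, put $J=\Psi_i(a)+\sum_ja_j^2E\hat u_j/N_j$. Then*
$$E\hat u_i'\le2\sqrt J+(v_i^2+17J/\tau)^{1/2}.$$

**Proof of Lemma 4.** Condition on the input. Write
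$$g_i=q_i'(1-q_i'),\qquad r_i=(g_i^2+16V_i)^{1/2},\qquad W_i=\hat p_i-E\hat p_i .$$
Then $\hat u_i'=\beta_i+r_i$, $r_i\ge16M_i$ and $|E\hat p_i-p_i|\le\beta_i$. Given the input, all quantities below are bounded by a polynomial in the block size, so they are integrable.

*Step 1: integration by parts.* For a subject $\ell$ at dose $x_j$, define a difference operator $\Delta_\ell$ and numbers $c_{i\ell}$, $\omega_\ell$ as follows.

- Under Assumption 1, $\Delta_\ell$ is the change caused by replacing $Y_\ell$ with $1-Y_\ell$. Put $c_{i\ell}=a_{ij}/n_j$ and $\omega_\ell=(Y_\ell-q_j)^2$.
- Under Assumption 2, $\Delta_\ell$ is the change caused by deleting the subject. Put $c_{i\ell}=\xi_{i\ell}$ and $\omega_\ell=1$.

In both cases,
$$|\Delta_\ell\hat p_i|\le|c_{i\ell}|\le M_i,\qquad|\Delta_\ell V_i|\le c_{i\ell}^2,\qquad\sum_\ell\omega_\ell c_{i\ell}^2\le V_i .$$
Furthermore, for a function $F$ of the block,
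$$|E[W_iF]|\le E\sum_\ell\omega_\ell|c_{i\ell}||\Delta_\ell F| . \tag{A.5}$$
Under Assumption 1, this holds because $|E[(Y_\ell-p_j)F]|\le v_jE|\Delta_\ell F|$, where $|\Delta_\ell F|$ is independent of $Y_\ell$ and $E\omega_\ell\ge v_j$. Under Assumption 2, the Mecke equation [Last and Penrose (2017), Theorem 4.1] gives $E\sum_\ell\xi_{i\ell}(F+\Delta_\ell F)=E[\sum_\ell\xi_{i\ell}]\,EF$. Hence $E[W_iF]=-E\sum_\ell\xi_{i\ell}\Delta_\ell F$, and (A.5) follows.

*Step 2: the true variance against the working variance.* Let $e_i'=v_i+(p_i-q_i')^2$. We have $e_i'\le1$. Also,
$$e_i'=g_i+(1-2q_i')(p_i-q_i')\le g_i+\beta_i-(1-2q_i')W_i ,$$
because $(1-2q_i')(\hat p_i-q_i')\le0$. Put $\chi_i=\min(1,2/r_i)$ and $\sigma_i=\chi_i(1-2q_i')$. Averaging the two bounds with weights $1-\chi_i$ and $\chi_i$ gives
$$e_i'\le\beta_i+\chi_ig_i+(1-\chi_i)-\sigma_iW_i .$$
If $r_i\le2$, then $\chi_i=1$ and $g_i=r_i-16V_i/(r_i+g_i)\le r_i-8V_i/r_i$. If $r_i>2$, then $\chi_ig_i+1-\chi_i\le1\le r_i/2\le r_i-8V_i/r_i$. In either case,
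$$e_i'\le\hat u_i'-8V_i/r_i-\sigma_iW_i . \tag{A.6}$$

*Step 3: stability.* We have $|\Delta_\ell g_i|\le|c_{i\ell}|$. Since $V_i\ge16M_i^2$ before and after the change, $|\Delta_\ell(4\sqrt{V_i})|\le|c_{i\ell}|/2$. Hence
$$|\Delta_\ell\hat u_i'|=|\Delta_\ell r_i|\le\tfrac{\sqrt5}2|c_{i\ell}|\le0.07\,r_i .$$
Moreover $|\Delta_\ell\chi_i|\le|\Delta_\ell r_i|/r_i$ and $\chi_i\le2/r_i$, so
$$|\Delta_\ell\sigma_i|\le5.12\,|c_{i\ell}|/r_i .$$
Fix a penalty, and let $\hat a$ be its minimizer for $\hat u'$. Put $z_i=\hat a_i/\sqrt{N_i}$, $d_{i\ell}=\Delta_\ell z_i$ and $Q=\sum_iV_i|z_i|^2/r_i$. Since $r_i\le\hat u_i'$ and $1.25/0.93^2<1.5$, Lemma 3 gives $\sum_ir_i|d_{i\ell}|^2\le1.5\sum_ic_{i\ell}^2|z_i|^2/r_i$ for each $\ell$. Multiplying by $\omega_\ell$ and summing,
$$\sum_{i,\ell}\omega_\ell r_i|d_{i\ell}|^2\le1.5\,Q . \tag{A.7}$$

*Step 4: proof of (i).* As $|\sigma_i|\le1$,
$$|\Delta_\ell(\sigma_i|z_i|^2)|\le5.12\,|c_{i\ell}||z_i|^2/r_i+2|z_i||d_{i\ell}|+|d_{i\ell}|^2 .$$
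Apply (A.5) with $F=\sigma_i|z_i|^2$ and sum over $i$. By (A.7), the Cauchy–Schwarz inequality and $|c_{i\ell}|\le r_i/16$,
$$\sum_i\big|E[W_i\sigma_i|z_i|^2]\big|\le\big(5.12+2\sqrt{1.5}+1.5/16\big)EQ\le8EQ .$$
Together with (A.6), this gives $E\sum e_i'|z_i|^2\le E\sum\hat u_i'|z_i|^2$. Add $E\Psi(\hat a)$ to both sides and use the minimality of $\hat a$. This is (A.1) conditionally on the input. Averaging over the input proves (i).

*Step 5: proof of (ii).* Let $\phi(y)=y^2(1-y)^2$ on $[0,1]$ and $\phi=0$ elsewhere. Then $g_i^2=\phi(\hat p_i)$, the derivative $\phi'$ is Lipschitz, $\phi''\le2$ almost everywhere, and $|\phi'(p_i)|\le2v_i$. By Taylor's formula,
$$Eg_i^2\le(v_i+\beta_i)^2+\mathrm{Var}\,\hat p_i\le(v_i+\beta_i)^2+EV_i .$$
Jensen's inequality now gives $E\hat u_i'\le2\beta_i+(v_i^2+17EV_i)^{1/2}$, still conditionally on the input.

Since $n_j\ge\tau N_j$, both $\beta_i^2$ and $\tau EV_i$ are at most $\Psi_i(a_{i\cdot})+\sum_ja_{ij}^2e_j/N_j$. The input is reliable, so this quantity has expectation at most $J$. Averaging over the input and applying Jensen's inequality again proves (ii). ∎

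**Lemma 5** *Under Assumption 1 or 2, the pair returned by the pilot satisfies, for every nonrandom penalty $\Psi$ and every nonrandom $a$,*
$$E\Big[\Psi(\hat a)+\sum_j\frac{|\hat a_j|^2e_j}{N_j}\Big]\le(1+2\varepsilon)\Big[\Psi(a)+\sum_j\frac{|a_j|^2u_j}{N_j}\Big].$$

**Proof of Lemma 5.** Under Assumption 2, suppose at first that the pilot has an unlimited supply of subjects. Put $\Gamma_l=2^{2^l+l-1}$, so that $\Gamma_0=1$ and $\Gamma_{l+1}=2^{2-l}\Gamma_l^2\ge2^{l+1}$. We claim that the working variances after step $k$ satisfy
$$E\hat u^{(k)}\le(1+\varepsilon)\Gamma_{m-k}\,u . \tag{A.8}$$
For $k=0$ this holds because $u_i\ge\delta\ge2^{-2^m}$.

Suppose that (A.8) holds for $k-1$, and put $l=m-k$. The input to step $k$ is reliable, by Lemma 4(i) or because it is the initial pair. In Lemma 4(ii), let $a$ attain $R_i(u)$. Lemmas 1 and 2 give $\max_j(a_j/N_j)^2\le R_i(u)/\kappa$. Also $16/(\tau_k\kappa)\le2^l\le\Gamma_{l+1}/2$. Hence
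$$J\le\Big(\frac32\Gamma_{l+1}+\frac{16}{\tau_k\kappa}\Big)R_i(u)\le2\Gamma_{l+1}R_i(u)=8\cdot2^{-l}\Gamma_l^2R_i(u).$$
It follows that
$$2\sqrt J\le2\sqrt{8/\kappa}\,\Gamma_lu_i\le\varepsilon\Gamma_lu_i,\qquad \frac{17J}{\tau_k}\le\frac{816}{\varepsilon}\Gamma_l^2R_i(u)\le\kappa\Gamma_l^2R_i(u).$$
Since $v_i^2+\kappa R_i(u)\le u_i^2$, Lemma 4(ii) gives (A.8) for $k$. The last pair is reliable and satisfies $E\hat u^{(m)}\le(1+\varepsilon)u$. So (A.1) proves the lemma with the factor $1+\varepsilon$.

It remains to allow for the limited supply under Assumption 2. We may assume $m\ge1$, so that $\delta<1/2$. The sum of the block sizes is Poisson with mean at most $\varepsilon n/3$. By Chernoff's bound, it exceeds $\varepsilon n$ with probability at most $e^{-\varepsilon n/3}=\varepsilon\delta$. On this event the initial pair is used, and $1/4\le u_j/(2\delta)$. The event therefore contributes at most $(\varepsilon/2)[\Psi(a)+\sum|a_j|^2u_j/N_j]$. Off this event, the pair coincides with the one analysed above. ∎
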